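# Excess InfoNCE Loss Controls Cross-Modal Alignment, with a Sharp Bandwidth Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoders trained separately on different modalities often end up with similar geometry. Mashiah et al. (2026) proposed an explanation through a lower bound on the Gaussian CKA of two encoders in terms of their unimodal InfoNCE losses. We show that this bound is below $-0.4$ at every attainable pair of losses, whereas CKA is nonnegative, and we replace it with bounds that tend to $1$ at attainable losses. They depend on the total excess $\Delta$ of the two losses over a floor that the modalities share. For every augmentation, temperature $\tau$, bandwidth $\sigma$ and number of negatives, $1-\mathrm{CKA}^2$ is at most linear in $\Delta$, with an unavoidable factor $\tau^2e^{2/\tau}$. For the population loss, this factor can be traded for an inverse spectral gap, and the rate becomes $\Delta^{\min(1,\,2\tau/\sigma^2)}$. This exponent is optimal for every ratio $\tau/\sigma^2$, and when $\sigma^2\le2\tau$ so is the constant.

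## 1 Introduction

The Platonic Representation Hypothesis holds that models trained on different modalities approach a common representation (Huh et al., 2024). Mashiah et al. (2026) attribute this cross-modal alignment (CMA) to augmentation-based self-supervised learning, and find empirically that the unimodal InfoNCE loss predicts it well. Their main theorem states that

$$\mathrm{CKA}\ \ge\ f(L_X,L_Y\mid\tau,\sigma,\chi),$$

where $L_X,L_Y$ are normalized losses, $\chi$ measures the concentration of the augmentation, and $f\to1$ as both losses tend to $0$.

However, a finite $\chi$ keeps the losses away from $0$. We prove that it keeps them so far away that $f$ is always negative (Prop. 2). The theorem is correct, but it never improves on $\mathrm{CKA}\ge0$. It therefore leaves open whether unimodal InfoNCE forces alignment in this model.

In this paper, we show that it does. We measure each loss from the best value that the augmentation allows, which is the same for both modalities. Two encoders close to this floor must agree, since otherwise their concatenation would go below it.

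The strength of this conclusion depends on the bandwidth. At $\sigma^2=2\tau$, the gain from concatenation is an exact function of the angles between the rows of the two Gaussian kernels. Narrower kernels inherit a linear bound. Wider kernels give weight to distant pairs that the loss barely sees, and their worst-case rate is slower.

**Contributions.** (1) We prove an alignment bound that tends to $1$ at the optimal loss, needs no realizability assumption, and covers any number of negatives (Thm. 1). (2) We replace its exponential constant by a spectral gap, with a threshold at $\sigma^2=2\tau$ (Thm. 2). (3) We show that the absolute loss cannot play this role (Prop. 2), and we give matching examples for both theorems (Thm. 3).

## 2 Related Work

**Theory of Implicit CMA.** The closest work is Mashiah et al. (2026), whose data model and alignment measure we keep. Huh et al. (2024) argue that ideal contrastive learners recover a pointwise mutual information kernel, and Zimmermann et al. (2021) prove that they recover the latents under matching distributional assumptions. Both concern exact optima of well-specified models. Shi et al. (2026) prove agreement on the order of distances in a finite contrastive Gibbs model. Our bounds apply to approximate optima and arbitrary augmentations.

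**From Loss to Representation.** Nielsen et al. (2025) show that softmax models can be close in KL divergence and still have dissimilar representations. Nielsen et al. (2026) obtain similarity bounds that scale inversely with the smallest softmax probability. The factor $e^{2/\tau}$ in Thm. 1 has the same origin. Thm. 2 avoids it by using the symmetry of the contrastive kernel.

**Convexity and Midpoints.** Convexity of contrastive losses in the Gram matrix is known, and has been used to characterize optima with finitely many classes (Awasthi et al., 2022; Behnia & Thrampoulidis, 2024; Nguyen et al., 2026). Bounding the disagreement of two predictors through the loss of their average is the midpoint anchoring method of Eaton et al. (2026). It rests on the ambiguity decomposition (Krogh & Vedelsby, 1995; see Heskes, 1998, for the logarithmic loss). We apply that method across modalities. Our use of a spectral gap resembles its use in ranking from pairwise comparisons (Negahban et al., 2017).

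## 3 Theoretical Analysis: From Excess InfoNCE to CMA

Sec. 3.1 defines the model and the loss floor, and Sec. 3.2 states the two alignment theorems. All proofs are in App. A.

### 3.1 Setup

**Notations.** A latent point $z=(m,u,v)$ has independent coordinates: shared semantics $m\sim\mu$ on $\mathcal M$, and view-specific variables $u,v$. The embeddings are the unit vectors

$$x(z)=e_X(g_X(m,u)),\qquad y(z)=e_Y(g_Y(m,v)),$$

where $g_X,g_Y$ generate the observations and $e_X,e_Y$ are measurable encoders of any finite widths. Let $z'$ be an independent copy of $z$. The Gram kernel and the Gaussian kernel of $X$ are

$$G_X(z,z')=\langle x(z),x(z')\rangle,\qquad k_X=e^{(G_X-1)/\sigma^2}.$$

Norms and inner products of kernels are taken in $L^2$ of the pair $(z,z')$. With $k^c=k-\mathbb E[k\mid z]-\mathbb E[k\mid z']+\mathbb E[k]$,

$$\mathrm{CKA}=\frac{\langle k_X^c,k_Y^c\rangle}{\sigma_X\sigma_Y}\in[0,1],\qquad \sigma_X=\|k_X^c\|,\quad\sigma_Y=\|k_Y^c\|.$$

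We assume $\sigma_{\min}:=\min(\sigma_X,\sigma_Y)>0$.

**Augmentation-based SSL.** An augmentation of $z$ is $z^+=(m^+,u^+,v^+)$. The pair $(m,m^+)$ has a law $\pi$ with both marginals $\mu$, and $u^+,v^+$ are drawn afresh. If $\pi$ has a density $J$ with respect to $\mu\otimes\mu$, put $\chi=\|J-1\|$. Otherwise put $\chi=\infty$.

Fix $0<\tau\le1$. With $z_0=z^+$ and independent negatives $z_1,\dots,z_K$, the InfoNCE loss (van den Oord et al., 2018), shifted by $\log(K+1)$, is

$$N(G)=\mathbb E\log\Big(\frac1{K+1}\sum_{j=0}^Ke^{(G(z,z_j)-G(z,z_0))/\tau}\Big).$$

We also allow $K=\infty$, meaning the population loss (Wang & Isola, 2020):

$$N(G)=-\tfrac1\tau\,\mathbb E\,G(z,z^+)+\mathbb E_z\log\mathbb E_{z'}e^{G(z,z')/\tau}.$$

Write $N_X=N(G_X)$. A constant encoder has loss $0$. Mashiah et al. use $K=\infty$ and $L_X=(N_X+1/\tau)/R_\tau$, where $R_\tau=2/\tau+\log\cosh(1/\tau)$.

**The loss floor.** Let $N^\ast$ be the infimum of $N$ over the kernels $\langle c(m),c(m')\rangle$, where $c$ is a measurable map from $\mathcal M$ to a Euclidean unit ball of any dimension. It depends only on $\pi$, $\tau$ and $K$. The *total excess loss* is

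$$\Delta=(N_X-N^\ast)+(N_Y-N^\ast).$$

**Proposition 1 (The floor is shared and can be approached).**

1. Every encoder of either modality has loss at least $N^\ast$.
2. Suppose $\mu$ is atomless and $m$ is a measurable function of $g_X(m,u)$. Then for each $d$, some encoder of width $d$ has $N_X-N^\ast\le C/(\tau^2d)$, where $C$ is universal.
3. $N^\ast<0$ whenever $\mathrm{Cov}(\phi(m),\phi(m^+))>0$ for some bounded function $\phi$.

### 3.2 Connecting Excess InfoNCE and CKA

**Implicit alignment.** The first result places no condition on the augmentation.

**Theorem 1 (Implicit alignment).** *For every $K\in\{1,2,\dots,\infty\}$ and every $\sigma>0$,*

$$\sigma_{\min}^2\,(1-\mathrm{CKA}^2)\ \le\ 8\Big(1+\frac1K\Big)^2\,\frac{\tau^2e^{2/\tau}}{\sigma^4}\,\Delta.\tag{1}$$

*If moreover $\chi<\infty$ and $N_X,N_Y<0$, then*

$$\mathrm{CKA}^2\ \ge\ 1-8\,e^{2/\tau+2/\sigma^2}\,\frac{\chi^2\,\Delta}{\min(N_X^2,N_Y^2)}.\tag{2}$$

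The right side of (2) depends on the encoders only through their losses, and is non-increasing in each. It tends to $1$ as both losses approach $N^\ast<0$. In particular, suppose $\chi<\infty$ and the conditions of Prop. 1 hold in both modalities. Then encoders within $O(1/d)$ of the best loss at width $d$ have $\mathrm{CKA}=1-O(1/d)$.

**Local alignment.** At $\tau=0.1$, the factor $e^{2/\tau}$ is very large. The second result replaces it with statistics of the individual embeddings. Let

$$W_X=e^{(G_X-1)/\tau},\qquad Z_X(z)=\mathbb E_{z'}W_X(z,z'),\qquad \bar Z_X=\operatorname{ess\,sup}Z_X\le1.$$

The density $W_X/Z_X$ defines a reversible random walk that follows the softmax of the loss. Its spectral gap $\gamma_X$ is the largest $\gamma\le1$ such that, for all square-integrable $\phi$,

$$\gamma\,\min_t\mathbb E\big[Z_X(z)(\phi(z)-t)^2\big]\ \le\ \tfrac12\,\mathbb E\big[W_X(z,z')(\phi(z)-\phi(z'))^2\big].\tag{3}$$

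Both $\bar Z_X$ and $\gamma_X$ are determined by the law of $x$, so they require no paired data. Since $W_X\ge e^{-2/\tau}$, we always have $\gamma_X\ge e^{-2/\tau}$.

**Theorem 2 (Local alignment).** *Let $K=\infty$, and put*

$$\alpha=\frac{2\tau}{\sigma^2},\qquad \eta=\frac{2\bar Z_X}{\gamma_Y}\big(1-e^{-\Delta}\big)\le\frac{2\Delta}{\gamma_Y}.$$

*Then*

$$\sigma_{\min}^2\,(1-\mathrm{CKA}^2)\ \le\ \begin{cases}\alpha^2\,\eta&\text{if }\sigma^2\le2\tau,\\ \eta^{\alpha}&\text{if }\sigma^2\ge2\tau.\end{cases}\tag{4}$$

*The same holds with $X$ and $Y$ exchanged.*

The statistics in (4) vary with $\tau$, but the resulting constant can be moderate at practical temperatures. Suppose each embedding is uniformly distributed on $\mathbb S^{127}$, with $\tau=0.1$ and $\sigma^2=0.2$. Then (4) gives $\mathrm{CKA}^2\ge1-13\Delta$ (App. A.5).

Intuitively, the loss determines each row of the kernel up to a scale factor. Symmetry forces neighboring rows to have similar factors, and the spectral gap extends this agreement to the whole space.

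**Unequal augmentations.** Suppose the modalities use different laws $\pi_X,\pi_Y$, and $K=\infty$. Measure each excess from its own floor. Then (1) and (4) hold with $\Delta+2\,\mathrm{TV}(\pi_X,\pi_Y)/\tau$ in place of $\Delta$ (App. A.5).

> **Message of Section 3:** Two unimodal encoders near their common loss floor are aligned, even when the floor itself is high.

## 4 The Excess Loss is Needed, and the Rates are Optimal

### 4.1 Limits of the Absolute Loss

Put $\omega=1/\sigma^2$, $a=(1-e^{-2\omega})/2$, $C_0=1+4/\log2$ and $\varepsilon_X=\tau R_\tau L_X=1+\tau N_X$. The bound in Theorem 1 of Mashiah et al. (2026) is

$$f=c_Xc_Y-\sqrt{(1-c_X^2)(1-c_Y^2)},\qquad c_X=\frac{[\,a-(\omega+a)\varepsilon_X\,]_+}{\chi\,(1-e^{-\omega})\sqrt{C_0\,\varepsilon_X}}.\tag{5}$$

**Proposition 2 (Absolute losses do not suffice).** Let $K=\infty$, and fix $\tau$ and $\sigma$.

1. For every augmentation with $0<\chi<\infty$ and every encoder, $c_X^2\le2/C_0<0.3$. Hence $f<-0.4$.
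2. There is an augmentation with $N^\ast<0$ and a global minimizer of normalized loss $L$ such that every universally valid bound $\mathrm{CKA}\ge F(L_X,L_Y\mid\tau,\sigma,\chi)$ has $F(L,L\mid\tau,\sigma,\chi)\le0$.

Thus better constants in (5) cannot give a guarantee for all augmentations. Some further information is required, and (2) uses the single number $N^\ast$.

### 4.2 Matching Examples

An *instance* consists of a data model, an augmentation, hyperparameters and two encoders.

**Theorem 3 (Optimality).**

1. *For each $\sigma$ there is $c_\sigma>0$ such that, for all $\tau$ and $K$, some instances with arbitrarily small $\Delta>0$ satisfy*
$$\sigma_{\min}^2(1-\mathrm{CKA}^2)\ \ge\ c_\sigma\,\tau^2e^{2/\tau}\Delta.$$
2. *Fix $\alpha\ge1$. Over instances with $K=\infty$, $2\tau/\sigma^2=\alpha$ and $\Delta>0$, the ratio of the left side of (4) to the right side has supremum $1$.*
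3. *Fix $0<\alpha<1$. For each $n\ge2$ there is an instance with $K=\infty$, $\tau=1/n$ and $2\tau/\sigma^2=\alpha$ in which $\chi$, $1/\gamma_X$, $1/\gamma_Y$ and $1/\sigma_{\min}$ are $O_\alpha(n^3)$, while*
$$\Delta\le2e^{-n},\qquad 1-\mathrm{CKA}^2\ge c_\alpha\,n^{-4}e^{-\alpha n}\quad\text{for some }c_\alpha>0.$$

By part 1, the bound (1) is tight up to a factor depending only on $\sigma$. Now consider bounds $1-\mathrm{CKA}^2\le P\,\Delta^s$, where $P$ is polynomial in $1/\tau$ and the four quantities of part 3. Thms. 2 and 3 show that the largest possible exponent is exactly

$$s=\min\big(1,\ 2\tau/\sigma^2\big).$$

> **Message of Section 4:** A linear rate with polynomial constants holds precisely when $\sigma^2\le2\tau$.

## 5 Conclusions and Summary

We proved that nearly optimal unimodal InfoNCE losses force cross-modal alignment, and we determined the worst-case rate for every ratio of temperature to squared bandwidth. The results concern expected losses. They do not show that a training algorithm reaches the floor, and a numerical certificate requires a lower bound on $N^\ast$. We have not revisited the misalignment theorem or the experiments of Mashiah et al.

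## A Proofs

### A.1 Rationale

**Overview.** View-specific information cannot bring a loss below the floor (Lemma 1). Hence concatenating the two embeddings gains little when $\Delta$ is small (Lemma 2). Both theorems convert this gain into a distance between kernels.

**Theorem 1.** Lemma 3 uses the curvature of the loss to show that $G_X-G_Y$ is nearly constant. Adding a constant to a Gram kernel only rescales the Gaussian kernel, which CKA ignores. Lemma 4 bounds the kernel scale from below.

**Theorem 2.** Lemma 5 shows that at $\sigma^2=2\tau$ the rows of the two kernels are nearly proportional. Lemma 6 replaces the factors of the individual rows by a single one. The kernels at other bandwidths are powers of these two.

### A.2 Setting

Write $\beta=1/\tau$, $\omega=1/\sigma^2$ and $\kappa=K/(K+1)$, with $\kappa=1$ for $K=\infty$. A *Gram kernel* is $G=\langle e(z),e(z')\rangle$ for a measurable map $e$ into a Euclidean unit ball. We associate with it $W_G=e^{\beta(G-1)}$, $Z_G=\mathbb E_{z'}W_G$ and $q_G=W_G/Z_G$. We abbreviate $\mathbb E_\pi G=\mathbb E\,G(z,z^+)$, and write $\mathbf e_i$ for standard basis vectors.

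Centering is an orthogonal projection in $L^2$. Therefore, for every real $\lambda$,

$$\sigma_Y^2(1-\mathrm{CKA}^2)=\min_{\lambda'}\|k_Y^c-\lambda'k_X^c\|^2\le\|k_Y-\lambda k_X\|^2,\tag{6}$$

and likewise with $X$ and $Y$ exchanged.

### A.3 The Loss Floor

**Lemma 1 (Averaging over views).** *Every Gram kernel satisfies $N(G)\ge N^\ast$.*

*Proof.* Let $c(m)=\mathbb E[e(z)\mid m]$, which lies in the unit ball, and let $G_c$ be its Gram kernel. It suffices to show $N(G)\ge N(G_c)$.

For finite $K$, condition on the semantics of $z,z_0,\dots,z_K$. The view variables remain independent, so $G(z,z_j)$ has conditional mean $G_c(z,z_j)$. The integrand of $N$ is convex in these $K+1$ values, and Jensen's inequality applies.

For $K=\infty$, we have $\mathbb E_\pi G=\mathbb E_\pi G_c$. Jensen's inequality gives $\mathbb E_{z'}e^{\beta G}\ge\mathbb E_{m'}e^{\beta\langle e(z),c(m')\rangle}$. The map $p\mapsto\log\mathbb E_{m'}e^{\beta\langle p,c(m')\rangle}$ is convex, so a second application replaces $e(z)$ by $c(m)$. ∎

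**Lemma 2 (Midpoint).** *Let $\bar G=(G_X+G_Y)/2$ and $\Lambda=N_X+N_Y-2N(\bar G)$. Then $\Lambda\le\Delta$.*

*Proof.* $\bar G$ is the Gram kernel of $(x\oplus y)/\sqrt2$, so $N(\bar G)\ge N^\ast$. ∎

*Proof of Proposition 1.* Part 1 follows from Lemma 1. For part 3, center $\phi$ and take $c=\epsilon\phi$ with $\epsilon$ small. The loss is $-\kappa\beta\epsilon^2\,\mathrm{Cov}(\phi(m),\phi(m^+))+O(\epsilon^4)$.

For part 2, we first pass from the ball to the sphere. Split $\mathcal M$ into $n$ cells of equal mass, let $i(m)$ be the cell of $m$, and replace $c(m)$ by

$$c(m)\oplus\sqrt{1-|c(m)|^2}\,\mathbf e_{i(m)}.$$

The Gram kernel increases by at most $1$, and only on pairs in the same cell. For finite $K$, an increase on the positive pair cannot raise the loss, and the negatives raise it by at most $\beta K/n$. For $K=\infty$, the loss rises by at most $\log(1+e^{2\beta}/n)$. So $N^\ast$ is also the infimum over unit-norm maps $c$.

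Next we reduce the width by a Johnson–Lindenstrauss projection. Let $\Gamma$ have $d$ rows and independent $\mathcal N(0,1/d)$ entries, and replace $c$ by $\Gamma c/|\Gamma c|$. Fix unit vectors $p,p'$ with $\langle p,p'\rangle=\rho$, and put

$$A=|\Gamma p|^2,\quad B=|\Gamma p'|^2,\quad Q=\langle\Gamma p,\Gamma p'\rangle,\quad \xi=\max(|A-1|,|B-1|,|Q-\rho|).$$

Then $\mathbb E\xi^2\le6/d$. The change in the inner product, $H=Q/\sqrt{AB}-\rho$, satisfies

$$H=(Q-\rho)+(H+\rho)(1-\sqrt{AB}).$$

Since $|H+\rho|\le1$ and $|1-\sqrt{AB}|\le\xi$, we get $|H|\le2\xi$. Also $0\le\mathbb E(1-\sqrt{AB})=\frac12\mathbb E(\sqrt A-\sqrt B)^2\le2\mathbb E\xi^2$. Taking expectations in the display gives $|\mathbb EH|\le4\mathbb E\xi^2\le24/d$.

By Bernstein's inequality, an average of $d$ independent products of two standard Gaussians deviates from its mean by more than $t\le1$ with probability at most $2e^{-c_1dt^2}$. As $|H|\le\min(2,2\xi)$, it follows that $\Pr(|H|>t)\le6e^{-c_1dt^2/4}$ for all $t>0$. This sub-Gaussian tail implies $\mathbb Ee^{\beta(H-\mathbb EH)}\le e^{C_1\beta^2/d}$. Here $c_1,C_1$ are universal (Vershynin, 2018, §§2.5–2.8).

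Moving $\mathbb E_\Gamma$ inside the logarithm of the softmax denominator shows that the expected loss rises by at most $(48\beta+C_1\beta^2)/d$. Start from $c$ within $1/d$ of the floor, and fix a $\Gamma$ no worse than average. The resulting function of $m$ is a function of the observation, by hypothesis. ∎

### A.4 Implicit Alignment

**Lemma 3 (Curvature).** *The kernel $H=G_X-G_Y$ satisfies $\mathrm{Var}(H)\le8\kappa^{-2}\tau^2e^{2\beta}\Lambda$.*

*Proof.* Let $\Phi(s)=N(G_Y+sH)$ for $s\in[0,1]$, and let $V(z)=\mathrm{Var}(H\mid z)$.

For finite $K$, $\Phi''(s)$ is $\beta^2$ times the expected variance of the numbers $H_j=H(z,z_j)$ under the softmax weights. Each weight is at least $e^{-2\beta}/(K+1)$. A variance is a minimum of weighted squared deviations, so it is at least $e^{-2\beta}$ times the variance under uniform weights:

$$\Phi''(s)\ \ge\ \frac{\beta^2e^{-2\beta}}{(K+1)^2}\sum_{0\le i<j\le K}\mathbb E(H_i-H_j)^2.$$

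Given $z$, a term with $i\ge1$ has mean $2V(z)$, and a term with $i=0$ has mean at least $V(z)$. The sum is thus at least $K^2\,\mathbb EV$, and $\Phi''\ge\kappa^2\beta^2e^{-2\beta}\,\mathbb EV$. For $K=\infty$, the same bound follows from $q_G\ge e^{-2\beta}$. Therefore

$$\Lambda=\Phi(0)+\Phi(1)-2\Phi(\tfrac12)\ \ge\ \tfrac14\kappa^2\beta^2e^{-2\beta}\,\mathbb EV.$$

Finally, $H$ is symmetric, so it has an orthogonal decomposition $H=\mathbb EH+\phi(z)+\phi(z')+H^c$. Hence

$$\mathrm{Var}(H)=2\|\phi\|^2+\|H^c\|^2\le2\big(\|\phi\|^2+\|H^c\|^2\big)=2\,\mathbb EV.\qquad∎$$

**Lemma 4 (Kernel scale).** *If $\chi<\infty$ and $N_X<0$, then $\sigma_X\ge\omega e^{-\omega}\tau|N_X|/(\kappa\chi)$.*

*Proof.* We pair the kernel with $J-1$, as in Lemma 3 of Mashiah et al. Since $J-1$ is doubly centered, Jensen's inequality gives

$$-N_X\le\kappa\beta\,(\mathbb E_\pi G_X-\mathbb EG_X)=\kappa\beta\,\langle G_X^c,J-1\rangle\le\kappa\beta\chi\,\|G_X^c\|.$$

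The power series of the exponential shows that $k_X-\omega e^{-\omega}G_X$ is positive semidefinite. Centering preserves this property, and two positive semidefinite kernels have a nonnegative inner product. So $\|k_X^c\|\ge\omega e^{-\omega}\|G_X^c\|$. ∎

*Proof of Theorem 1.* Let $h=\mathbb E[G_X-G_Y]$. By symmetry we may assume $h\ge0$. Then $e^{-\omega h}k_X$ and $k_Y$ are exponentials of nonpositive numbers, so

$$|k_Y-e^{-\omega h}k_X|\le\omega\,|G_X-G_Y-h|.$$

By (6), $\sigma_{\min}^2(1-\mathrm{CKA}^2)\le\omega^2\,\mathrm{Var}(G_X-G_Y)$. Lemmas 2 and 3 now give (1). Substituting Lemma 4 for both modalities gives (2). ∎

### A.5 Local Alignment

Here $K=\infty$. Let $S_X=W_X^{1/2}$ and $S_Y=W_Y^{1/2}$. These symmetric kernels take values in $(0,1]$, and $k_X=S_X^\alpha$, $k_Y=S_Y^\alpha$.

**Lemma 5 (Rows are nearly proportional).** *There is a bounded positive function $r$ with $\|S_X-r(z)S_Y\|^2\le\bar Z_X(1-e^{-\Lambda})$.*

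*Proof.* The cosine between the two rows at $z$ is

$$b(z)=\frac{\mathbb E_{z'}[S_XS_Y]}{\sqrt{Z_XZ_Y}}.$$

We have $S_XS_Y=W_{\bar G}$, and the terms of the loss that are linear in $G$ cancel in $\Lambda$. Therefore

$$\Lambda=\mathbb E\log\frac{Z_XZ_Y}{Z_{\bar G}^2}=-\mathbb E\log b^2.\tag{7}$$

By Jensen's inequality, $\mathbb Eb^2\ge e^{-\Lambda}$. Take $r=Z_{\bar G}/Z_Y$. Then $\mathbb E_{z'}(S_X-rS_Y)^2=Z_X(1-b^2)$, and averaging over $z$ proves the claim. ∎

**Lemma 6 (One factor for all rows).** *For every bounded positive $r$, there is a constant $t>0$ with*

$$\|S_X-tS_Y\|^2\le\frac2{\gamma_Y}\,\|S_X-r(z)S_Y\|^2.$$

*Proof.* Write $r(z)=r_s+r_a$, where $r_s=\frac12(r(z)+r(z'))$ and $r_a=\frac12(r(z)-r(z'))$. Symmetric and antisymmetric kernels are orthogonal, so

$$\|S_X-r(z)S_Y\|^2=P^2+Q^2,\qquad P=\|S_X-r_sS_Y\|,\quad Q=\|r_aS_Y\|.$$

Let $t=\mathbb E[Z_Yr]/\mathbb EZ_Y$, which minimizes $\mathbb E[Z_Y(r-t)^2]$. The same orthogonality and (3) give

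$$\|(r_s-t)S_Y\|^2+Q^2=\|(r(z)-t)S_Y\|^2=\mathbb E[Z_Y(r-t)^2]\le\frac{2}{\gamma_Y}Q^2.$$

By the triangle and Cauchy–Schwarz inequalities,

$$\|S_X-tS_Y\|\le P+\sqrt{2/\gamma_Y-1}\;Q\le\sqrt{2/\gamma_Y}\,\sqrt{P^2+Q^2}.\qquad∎$$

*Proof of Theorem 2.* Lemmas 2, 5 and 6 give $t>0$ with $\|S_X-tS_Y\|^2\le\eta$.

If $\alpha\le1$, then $|p^\alpha-q^\alpha|\le|p-q|^\alpha$ for $p,q\ge0$. With Jensen's inequality,

$$\|k_X-t^\alpha k_Y\|^2\le\mathbb E|S_X-tS_Y|^{2\alpha}\le\eta^\alpha.$$

If $\alpha\ge1$, then $p\mapsto p^\alpha$ is $\alpha$-Lipschitz on $[0,1]$. For $t\le1$ this gives $\|k_X-t^\alpha k_Y\|^2\le\alpha^2\eta$. For $t>1$ it gives

$$\|k_Y-t^{-\alpha}k_X\|^2\le\alpha^2\|S_Y-S_X/t\|^2\le\alpha^2\eta.$$

In each case (6) completes the proof. ∎

**Unequal augmentations.** The proofs of (1) and (4) use $\Delta$ only as an upper bound on $\Lambda$, and by (7), $\Lambda$ does not depend on $\pi$. Let $N^X,N^Y$ be the losses under $\pi_X,\pi_Y$, and let $H=G_X-G_Y$. Then

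$$\Lambda=\big[N^X(G_X)-N^X(\bar G)\big]+\big[N^Y(G_Y)-N^Y(\bar G)\big]+\tfrac\beta2\big(\mathbb E_{\pi_X}H-\mathbb E_{\pi_Y}H\big).$$

Lemma 1 bounds the brackets by the two excess losses. Since $|H|\le2$, the last term is at most $2\beta\,\mathrm{TV}(\pi_X,\pi_Y)$.

**The example on $\mathbb S^{127}$.** Here $M(t):=\mathbb Ee^{tG_X}={}_0F_1(;64;t^2/4)$, so $M(10)\approx1.4762$ and $M(5)\approx1.1025$. Hence

$$\frac{\bar Z_X}{\sigma_{\min}^2}=\frac{M(10)}{M(10)-M(5)^2}<5.7.$$

On spherical harmonics of degree $l$, the walk has eigenvalue $I_{63+l}(10)/I_{63}(10)$, where $I_\nu$ is the modified Bessel function. For $l\ge1$ this is at most $10/128$. So $\gamma_Y>0.92$, and $2\cdot5.7/0.92<13$.

### A.6 Optimality

The examples use a finite $\mathcal M$. To make $\mu$ atomless, append an independent uniform coordinate that the augmentation resamples and the encoders ignore. The floor is unchanged, by the averaging in Lemma 1.

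**Lemma 7 (Realizable augmentations).** *Suppose $J=q_G$ for a Gram kernel $G$ on $\mathcal M$. Then $N(G)=N^\ast$ for every $K$. Moreover, the excess loss of any Gram kernel $G'$ at finite $K$ is at most its excess loss at $K=\infty$.*

*Proof.* For $K=\infty$, $N(G')=-\mathbb E_\pi\log q_{G'}$. Hence $N(G')-N(G)=\mathbb E_z\mathrm{KL}(q_G\|q_{G'})\ge0$.

For finite $K$, we use the usual reading of InfoNCE as a classification loss. Draw $z$ and a uniform index $i\in\{0,\dots,K\}$. Draw candidate $i$ with density $q_{G'}(z,\cdot)$, and draw the other candidates independently from the latent law. The posterior of $i$ is the softmax of $\beta G'$. So $N(G')-N(G)$ is the expected KL divergence between the posteriors for $G$ and $G'$. It is nonnegative. By the chain rule, it is at most the divergence between the two joint laws, which is $\mathbb E_z\mathrm{KL}(q_G\|q_{G'})$. ∎

*Proof of Proposition 2, part 1.* Write $G=G_X$, $\varepsilon=\varepsilon_X$ and $A=\mathbb E_\pi G\le1$. Since $\tau\le1$, Jensen's inequality gives

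$$\varepsilon=1-A+\tau\,\mathbb E_z\log\mathbb E_{z'}e^{G/\tau}\ \ge\ 1-A+\mathbb E_z\log\mathbb E_{z'}e^{G}.$$

For $0<s<1$, the function $Q=1+s(J-1)\ge1-s$ is a probability density in $z'$. The Gibbs variational inequality gives

$$\mathbb E_z\log\mathbb E_{z'}e^G\ge\mathbb E[QG]-\mathbb E[Q\log Q].$$

Here $\mathbb E[QG]=(1-s)|\mathbb Ex|^2+sA\ge sA$. The second derivative of $t\log t$ is at most $1/(1-s)$ on $[1-s,\infty)$, so $\mathbb E[Q\log Q]\le s^2\chi^2/(2(1-s))$. Using $A\le1$,

$$\varepsilon\ \ge\ s-\frac{s^2\chi^2}{2(1-s)}.\tag{8}$$

Taking $s$ small shows $\varepsilon>0$. Since $a\le\omega$ and $a\le1-e^{-\omega}$, (5) gives

$$c_X^2\le\frac{[1-2\varepsilon]_+^2}{C_0\,\chi^2\varepsilon}.$$

If $\varepsilon\ge\frac12$, then $c_X=0$. Otherwise, (8) with $s=2\varepsilon$ gives $\chi^2\varepsilon\ge(1-2\varepsilon)/2$, so $c_X^2\le2/C_0<0.3$. The same holds for $Y$, and $f<0.3-0.7$. ∎

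*Proof of Proposition 2, part 2.* Let $m=(s,t)$ be uniform on $\{\pm1\}^2$, and define

$$J_0=1+\tfrac12ss',\qquad J_\pm=J_0\pm\tfrac12tt'.$$

Both $J_+$ and $J_-$ have $\chi^2=\frac12$. With $\delta=\tau\operatorname{artanh}\frac12<1$, let

$$x=(\sqrt{1-\delta},\sqrt\delta\,s),\qquad y=(\sqrt{1-\delta},\sqrt\delta\,t).$$

Then $q_{G_X}=J_0$, so $x$ minimizes the loss $N^0$ under $J_0$, with value $-\mathbb E[J_0\log J_0]<0$. The loss under $J_\pm$ is $N^0(G)\mp\frac\beta2\mathbb E[G\,tt']$. The quantity $\mathbb E[G\,tt']$ is nonnegative for Gram kernels and vanishes for $G_X$. So $x$ has the same normalized loss $L$ under $J_+$ and $J_-$, and it is a global minimizer under $J_-$.

Under $J_+$, the encoder $y$ also has loss $L$, by symmetry. Since $x$ and $y$ are independent, their CKA is $0$. Any valid $F$ therefore has $F(L,L\mid\tau,\sigma,\chi)\le0$, and $J_-$ is the required augmentation. ∎

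*Proof of Theorem 3, part 1.* Let $m=(s,t)$ be uniform on $\{\pm1\}^2$, and let $\delta=\tau/2$. For $\rho\in[0,1]$, choose unit vectors $p_{+1},p_{-1}$ with inner product $\rho$. Embed $m$ as $(\sqrt{1-\delta}\,s,\ \sqrt\delta\,t\,p_s)$. The Gram kernel is

$$G_\rho=\begin{cases}1-\delta+\delta\,tt'&\text{if }s=s',\\-(1-\delta)+\delta\rho\,tt'&\text{if }s\ne s'.\end{cases}$$

Its normalizer is constant:

$$4Z_\rho=1+e^{-1}+2e^{1/2-2\beta}\cosh(\rho/2).$$

So $J=q_{G_0}$ is symmetric and defines an augmentation. Take $G_X=G_0$ and $G_Y=G_\rho$ with $\rho>0$. We have $\mathbb E_\pi(G_\rho-G_0)=0$, so for every $K$, Lemma 7 gives

$$\Delta\le\log(Z_\rho/Z_0)\le2e^{1/2-2\beta}\big(\cosh(\rho/2)-1\big)\le\tfrac12\rho^2e^{-2\beta}.$$

The kernel $\psi=\sqrt2\,tt'\,\mathbf 1\{s\ne s'\}$ is centered, has norm $1$, and is orthogonal to $k_X$. By (6) and $\sigma_Y\le1$,

$$1-\mathrm{CKA}^2\ge\langle k_Y,\psi\rangle^2=\tfrac12e^{-2\omega(2-\delta)}\sinh^2(\omega\delta\rho)\ge\tfrac18e^{-4\omega}\omega^2\tau^2\rho^2.$$

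Pairing each Gaussian kernel with the centered unit kernel $ss'$ gives

$$\sigma_{\min}\ge\tfrac12\cosh(\omega\delta)\big(e^{-\omega\delta}-e^{-\omega(2-\delta)}\big)\ge\tfrac14(1-e^{-\omega}).$$

The claim follows with $c_\sigma=\omega^2e^{-4\omega}(1-e^{-\omega})^2/64$. Finally, $\Delta>0$ by (1), and $\Delta\to0$ as $\rho\to0$. ∎

*Proof of Theorem 3, part 2.* We use the fact that high-dimensional noise rescales the rows and columns of a Gaussian kernel (Landa et al., 2020). Let $\mu$ be uniform on $\{1,\dots,n\}$ with $n\ge4$ even, and let $\phi\in\{\pm1\}^n$ sum to zero. For small $\epsilon>0$, the matrices

$$G_\pm(i,j)=\tfrac12(1+\delta_{ij})-2\tau\epsilon\pm\tau\epsilon(\phi_i+\phi_j)$$

are positive definite with diagonal at most $1$. They are therefore the Gram kernels of ball-valued maps $c_\pm$. Their average $\bar G$ has a constant normalizer, and we take $J=q_{\bar G}$.

*Reduction to $G_\pm$.* Let $u,v$ be uniform on $\{1,\dots,T\}$, and set

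$$x=c_+(m)\oplus\sqrt{1-|c_+(m)|^2}\,\mathbf e_u,\qquad y=c_-(m)\oplus\sqrt{1-|c_-(m)|^2}\,\mathbf e_v.$$

These are unit vectors. For every anchor, their Gram kernels differ from $G_\pm$ with probability at most $1/T$, for both positive and negative pairs. As $T\to\infty$, the differences of the kernels vanish in $L^2$, and those of the normalizers vanish uniformly. So the losses, kernel scales, CKA and $\bar Z_X$ converge. The gap converges too, because $1-\gamma$ is the second eigenvalue of the Hilbert–Schmidt operator with kernel $W(z,z')/\sqrt{Z(z)Z(z')}$. It thus suffices to evaluate (4) for $G_X=G_+$ and $G_Y=G_-$.

*The right side.* Put $w=e^{-\beta/2}$ and $g=nw/(1+(n-1)w)$. Then

$$W_\pm(i,j)=e^{-2\epsilon\pm\epsilon(\phi_i+\phi_j)}\big(w+(1-w)\delta_{ij}\big).$$

As $\epsilon\to0$, we have $\gamma_Y\to g$ and $\bar Z_X\to(1+(n-1)w)/n$. By Lemma 7, $\Delta=\Lambda$. Summing the rows and using (7),

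$$e^\Delta=\big(g\cosh\epsilon+(1-g)e^\epsilon\big)\big(g\cosh\epsilon+(1-g)e^{-\epsilon}\big)=1+g(2-g)\sinh^2\epsilon.$$

Hence $\alpha^2\eta\sim2\alpha^2\epsilon^2(2-g)(1+(n-1)w)/n$.

*The left side.* Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$ and $D=\mathrm{diag}(\phi)$. Centering removes constants and multiples of $\phi_i+\phi_j$, so

$$k_\pm^c=e^{-\alpha\epsilon}(1-w^{\alpha/2})\big(\Pi\pm\alpha\epsilon\,\Pi D\Pi\big)+O(\epsilon^2).$$

The matrices $\Pi$ and $\Pi D\Pi$ are orthogonal, with squared Frobenius norms $n-1$ and $n-2$. The $L^2$ norm is the Frobenius norm divided by $n$. Therefore

$$\sigma_{\min}^2(1-\mathrm{CKA}^2)\sim4\alpha^2\epsilon^2(1-w^{\alpha/2})^2\,\frac{n-2}{n^2}.$$

As $\epsilon\to0$, the ratio of the two sides tends to

$$\frac{2(1-w^{\alpha/2})^2}{(2-g)(1+(n-1)w)}\cdot\frac{n-2}n.$$

Let $\tau\to0$ with $\alpha$ fixed, and then $n\to\infty$. The limit is $1$. ∎

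*Proof of Theorem 3, part 3.* Let $\mathcal M=\{0,\dots,n\}$, with no view variables, and set

$$x_i=n^{-1/2}(\mathbf e_{i+1}+\dots+\mathbf e_{i+n})\in\mathbb R^{2n}.$$

Define $y_i$ in the same way, with $\mathbf e_{2n}$ replaced by $\mathbf e_1$. Then $G_X(i,j)=1-|i-j|/n$. The kernel $G_Y$ differs only on the pair $\{0,n\}$, where it equals $1/n$. With $\tau=1/n$, we get $W_X(i,j)=e^{-|i-j|}$ and $W_Y(0,n)=e^{1-n}$.

*The augmentation.* Let $\mu=(1,1-e^{-1},\dots,1-e^{-1},1)/S$, where $S\in[2,n+1]$ is the normalizing constant. Every mass is at least $1/(3n)$. Summing geometric series gives $Z_X\equiv(1+e^{-1})/S$. So $J=W_X/Z_X$ defines an augmentation, and $\chi^2\le\max J-1\le n$. By Lemma 7, $N_X=N^\ast$. Since $G_Y\ge G_X$,

$$\Delta=N_Y-N_X\le\mathbb E\,\frac{Z_Y-Z_X}{Z_X}=\frac{2(e-1)e^{-n}}{S(1+e^{-1})}\le2e^{-n}.$$

*The gaps.* Suppose $\max\phi-\min\phi=\ell$. For either encoder, keeping only adjacent pairs shows that the right side of (3) is at least

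$$\frac1{9en^2}\sum_{i=0}^{n-1}(\phi_{i+1}-\phi_i)^2\ge\frac{\ell^2}{9en^3}.$$

The minimum on the left side of (3) is at most $\ell^2$. Hence $\gamma_X,\gamma_Y\ge1/(9en^3)$.

*The alignment.* We have $k_X(i,j)=e^{-\alpha|i-j|/2}$. The kernel $k_Y$ exceeds it by $\zeta=(e^{\alpha/2}-1)e^{-\alpha n/2}$ on the pair $\{0,n\}$, and agrees with it elsewhere.

For a symmetric kernel $F$, put $D_{ij}(F)=F_{ii}+F_{jj}-2F_{ij}$. This quantity is unchanged by centering, and every entry of $F^c$ is at most $3n\|F^c\|$ in absolute value. So $|D_{ij}(F)|\le12n\|F^c\|$. Applying this to $D_{01}(k_X)=D_{01}(k_Y)$ gives $\sigma_{\min}\ge(1-e^{-\alpha/2})/(6n)$.

Now let $F=k_Y-\lambda k_X$ for any real $\lambda$. Then

$$D_{01}(F)=2(1-\lambda)(1-e^{-\alpha/2}),\qquad D_{0n}(F)=2(1-\lambda)(1-e^{-\alpha n/2})-2\zeta.$$

Since $1-e^{-\alpha n/2}\le n(1-e^{-\alpha/2})$,

$$2\zeta\le|D_{0n}(F)|+n|D_{01}(F)|\le18n^2\|F^c\|.$$

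By (6) and $\sigma_Y\le1$, we conclude that $1-\mathrm{CKA}^2\ge\zeta^2/(81n^4)$. This is the claim, with $c_\alpha=(e^{\alpha/2}-1)^2/81$. ∎
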